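# Beyond Tree Blocks: A Dichotomy for Cluster Relaxations of MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual block coordinate descent solves the LP relaxation of the MAP problem when the clusters of the model form a hypertree. On other structures it may stop at a suboptimal fixed point. We determine exactly which structures admit such fixed points, for relaxations that enforce consistency on all cluster intersections, with arbitrary label sets and potentials. A polynomial-time test on the cycles of a junction graph separates two cases. In the first, every fixed point is optimal. This case includes structures with many cycles, some of which express Markov decision processes. In the second, suboptimal fixed points exist, and the relaxation on that one fixed structure encodes general LP feasibility in linear size, using unboundedly many labels and tables given as lists of allowed tuples. For pairwise models in this representation, a connected block with one cycle has an exact update in nearly linear expected time, while every connected block with two cycles is as hard as linear programming.

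## 1 Introduction

Finding the most likely assignment (MAP) in a graphical model is intractable in general. A standard remedy is to solve a linear programming (LP) relaxation, which keeps one distribution for each cluster of variables and asks only that these agree where the clusters overlap. Large instances are usually attacked by block coordinate descent in the dual (Kolmogorov, 2006; Werner, 2007, 2010).

Sontag & Jaakkola (2009) showed that several of these algorithms minimize a common objective, and that a whole tree can be optimized in one linear-time block update. They proposed extending the scheme to hypertrees, and expected that efficient updates would also exist for cycles. This raises two questions about the shape of a block. How far beyond trees can a block be optimized directly? And which blocks can be optimized by coordinate descent on the trees inside them, without getting stuck?

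What is known about the second question mostly restricts the potentials. Fixed points are optimal for binary pairwise models (Kolmogorov & Wainwright, 2005) and for submodular models (see Werner, 2007), and Dlask & Werner (2020) give a further class of LPs with this property. On the structural side, hypertrees are exactly the structures on which local consistency implies global consistency (Vorob'ev, 1962; Beeri *et al.*, 1983). That theorem says when the relaxation is always tight. It does not say when coordinate descent solves the relaxation.

In this paper we answer the second question for every hypergraph of clusters. We define when two cycles of a junction graph are *tangled*. If a suitable cycle basis has no tangled pair, then every fixed point is optimal, whatever the labels and potentials. If it has one, then suboptimal fixed points exist for suitable label sets. The number of cycles does not decide the matter: we give two structures on five variables, each with two independent cycles, that lie on opposite sides.

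The same boundary marks the onset of universality. Průša & Werner (2013) reduced general linear programming to the pairwise relaxation, using three labels and a graph that grows with the input. De Loera & Onn (2006) obtained universality for three-way tables with prescribed margins. We show that *every* fixed structure with a tangled pair is universal, when the number of labels may grow and tuples may be forbidden. Thus coordinate descent can get stuck on a structure only if that structure can express all of linear programming.

For pairwise models, this also answers the first question. The cycle updates anticipated by Sontag and Jaakkola exist and take nearly linear expected time. A nearly linear update for any connected block with two cycles, measured in the number of allowed tuples, would decide LP feasibility in nearly linear time.

## 2 Cluster Relaxations and their Duals

A *structure* $\Delta$ is a finite set $V$ of variables with a family of *clusters* that cover $V$, none contained in another. A *face* is any subset of a cluster, so $\Delta$ is also a simplicial complex. In a pairwise model the clusters are the edges, with node potentials absorbed into them.

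A model on $\Delta$ gives each variable a finite label set, and each cluster $C$ a list $R_C$ of allowed tuples with potentials $\theta_C:R_C\to\mathbb R$. We call $R=(R_C)$ a *support*. Its size $m$ is the total number of listed tuples. Full tables are the case in which every tuple is listed.

A *consistent family* on $R$ is a collection of nonnegative measures $\mu_C$ on $R_C$ such that $\mu_C$ and $\mu_{C'}$ have the same marginal on $C\cap C'$ for all $C,C'$. In particular, they have a common total mass. The relaxation is

$$\mathrm{LP}(\theta)=\max\Big\{\sum_C\theta_C\cdot\mu_C:\ \mu\text{ consistent, of mass }1\Big\}. \tag{1}$$

Its dual minimizes

$$J(f)=\sum_C\max_{x_C\in R_C}f_C(x_C),\qquad f_C=\theta_C+\sum_{C'}\delta_{C'C}(x_{C\cap C'}), \tag{2}$$

over messages with $\delta_{CC'}=-\delta_{C'C}$. A tree block update minimizes $J$ over the messages along a tree of clusters.

A support is *arc consistent* if every $R_C$ is nonempty and any two lists have the same projection onto the intersection of their clusters. We then write $R_F$ for the projection onto a face $F$.

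**Definition 2.1.** *A reparameterization $f$ is a* fixed point *if the maximizers of the terms $f_C$ contain an arc consistent support. A structure is* exact *if, for all label sets and potentials, every fixed point minimizes $J$.*

This is weak tree agreement, the condition that convergent message passing attains in the limit (Kolmogorov, 2006; Werner, 2010; Voráček & Werner, 2024). No sequence of tree block updates improves such a point. Indeed, each tuple of the arc consistent support extends to a choice of maximizing tuples that agree along the tree. This choice certifies that the block is already optimal, and it must still maximize every term after the update.

The following standard observation removes the potentials from the problem. Call an arc consistent support a *trap* if it carries no nonzero consistent family.

**Lemma 2.2.** *A structure is exact if and only if it has no trap. If it has one, then some model with full tables and entries in $\{0,-1\}$ has a suboptimal fixed point.*

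*Proof.* A consistent family of mass 1 on the maximizers of $f$ has value $J(f)$, so it proves that $f$ is optimal. Conversely, given a trap, let $\theta$ be $0$ on its tuples and $-1$ elsewhere. Then $\theta$ is a fixed point and $J(\theta)=0>\mathrm{LP}(\theta)$. □

## 3 Tangled Cycles

Let $G$ be a graph whose nodes are the clusters. The *separator* of an edge $e=CC'$ is $S_e=C\cap C'$, which may be empty. For a face $S$, let $G_S$ be the subgraph induced by the clusters containing $S$. We call $G$ a *junction graph* if every $G_S$ is connected.

We always take $G$ to be *minimal*, meaning that each edge $e$ is a bridge of $G_{S_e}$. One obtains such a graph from the complete graph by deleting offending edges one at a time (cf. Janssen *et al.*, 1989).

The *apex* $K_A$ of a cycle $A$ of $G$ is the set of variables common to all its clusters. By minimality, every separator on $A$ strictly contains $K_A$.

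**Definition 3.1.** *Distinct cycles $A$ and $B$ are* tangled *if they lie in one connected subgraph of $G$ in which no separator is contained in $K_A$ and no separator is contained in $K_B$.*

We regard oriented cycles as vectors in the rational cycle space of $G$. A *greedy basis* is built by repeatedly adding a cycle outside the current span whose apex is inclusion-maximal among such cycles. This takes polynomial time. Fundamental cycles show whether $G_S$ has a cycle outside the span, and we can enlarge $S$ one variable at a time while it does.

We next define universality. The size $n$ of a matrix is its number of rows, columns and nonzero entries. Implied constants may depend on $\Delta$.

**Definition 3.2.** *A structure is* universal *if, for every $\{0,\pm1\}$ matrix $H$ of size $n$, one can construct in linear time a support $R$ of size $O(n)$ and a linear map $\mu\mapsto y(\mu)$, with $O(n)$ nonzero coefficients from a fixed finite set, such that:*

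1. *every consistent family on $R$ maps into the cone $\{y\ge0:Hy=0\}$;*
2. *every $y$ in this cone is the image of a consistent family of mass $O(n)\|y\|_1$.*

*A structure is* wild *if it is universal and has a trap.*

**Theorem 3.3.** *Let $\Delta$ be a structure, $G$ any minimal junction graph for it, and $\mathcal A$ any greedy basis of $G$.*

1. *If no two cycles of $\mathcal A$ are tangled, then $\Delta$ is exact.*
2. *Otherwise $\Delta$ is wild.*

*In particular, every structure is either exact or wild, and one can decide which in polynomial time.*

The two conclusions exclude each other, so the outcome does not depend on the choice of $G$ and $\mathcal A$. We prove the first part in Section 4 and the second in Section 5.

For example, take the clusters
$$012,\quad 023,\quad 013,\quad 14,\quad 04.$$
The first three form a cycle $A$ with apex $\{0\}$. The clusters $012,14,04$ form a cycle $B$ with empty apex. One separator of $B$ is $\{0\}$, so the cycles are not tangled and the structure is exact. If we replace $04$ by $24$, the separators of $B$ become $\{1\},\{4\},\{2\}$, and the structure is wild.

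The exact structure in this example is quite expressive. Let $x_0$ be a state-action pair of a Markov decision process. Given $x_0$, let the first two clusters force $x_1=x_2=x_3$, and let the third force $x_1$ to follow $x_3$ in a cyclic list of successor states. Consistency then makes $x_1$ uniform on that list. Let cluster $14$ choose an action at state $x_1$, and let cluster $04$ force $x_0=x_4$. Then Eq. (1) is the usual LP of an average-reward decision process with uniform transitions.

## 4 Exact Structures

Fix a cycle basis $\mathcal A$ with no tangled pair, and an arc consistent support $R$. We construct a consistent family on $R$ by cutting $G$ at its smallest separators and reassembling the pieces. Each cycle is closed by a stationary distribution of a Markov chain.

We will use one consequence of Definition 3.1 twice.

**(A)** *If two basis cycles share an edge $e$, then one of them has a separator that is contained in the apex of the other, and hence strictly contained in $S_e$.*

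### 4.1 Regions and Sites

Choose a family of faces closed under taking subsets, and delete from $G$ the edges whose separators belong to it. We call a component of the resulting graph a *region*. The graph $G$ is itself a region. Since each $G_S$ is connected, regions have the following property.

**(B)** *If a region contains an edge $e$, then it contains $G_{S_e}$. In particular, it contains every cycle $A$ with $S_e\subseteq K_A$.*

**Lemma 4.1.** *The cycle space of a region $M$ is spanned by the basis cycles contained in $M$.*

*Proof.* Expand a cycle of $M$ in the basis. Suppose that some cycles of the expansion contain deleted edges, and choose such an edge $e$ with a minimal separator. By (A), it lies on only one cycle of the expansion. It therefore does not cancel, which is a contradiction. So each cycle of the expansion lies within one component. Those outside $M$ sum to zero and can be dropped. □

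Let $A$ be a basis cycle in a region $M$. Its *territory* $T_M(A)$ is the component containing $A$ after we delete from $M$ all edges with separator contained in $K_A$. A territory is again a region.

A *site* of $M$ is a face $F$ together with a component $\sigma$ of $M\cap G_F$. The site is *free* if, for every $x_F\in R_F$, there are probability distributions on the lists $R_C$, $C\in M$, that agree along the edges of $M$ and give $F$ the value $x_F$ with probability 1 throughout $\sigma$.

A basis cycle $A\subseteq M$ *disturbs* the site if $A\not\subseteq\sigma$ and $T_M(A)$ meets $\sigma$. In that case $\sigma$ has no edge $e$ with $S_e\subseteq K_A$, since such an edge would give $A\subseteq G_{S_e}\subseteq\sigma$. Hence $\sigma\subseteq T_M(A)$.

Finally, call $A$ *outermost* in $M$ if no basis cycle of $M$ has a separator contained in $K_A$.

**Lemma 4.2.** *Every disturbed site is disturbed by an outermost cycle. Two distinct outermost cycles cannot each lie in the territory of the other.*

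*Proof.* Let $A$ disturb $\sigma$, and suppose a basis cycle $D\subseteq M$ has an edge $e$ with $S_e\subseteq K_A$. Then $K_D\subsetneq K_A$. By (B) we have $A\subseteq T_M(D)$, and so $T_M(A)\subseteq T_M(D)$. Also $D\not\subseteq\sigma$, because $e\notin\sigma$. Thus $D$ disturbs $\sigma$ and has a smaller apex. Repeating this step proves the first claim.

If $A$ is outermost, then by Lemma 4.1 the edges of $M$ with separator contained in $K_A$ are bridges. A simple path between two clusters of $T_M(A)$ therefore stays in $T_M(A)$. If two outermost cycles each lay in the territory of the other, then they would be tangled through any simple path joining them. □

**Proposition 4.3.** *Every undisturbed site of a region is free.*

*Proof.* We use induction on the number of edges of the region $M$. If there are none, choose a tuple extending $x_F$.

Otherwise, let $S$ be an inclusion-minimal separator of $M$, and let $(F,\sigma)$ be an undisturbed site. Deleting the edges with separator $S$ splits $M$ into regions with fewer edges, which we call *pieces*. There may be only one piece. The same deletion splits $G_S$ into components, which we call *ports*.

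Each port is a site of its piece for the face $S$, and each piece has at least one port. By minimality of $G$, the deleted edges join the ports in a tree. Families on the pieces combine into a family on $M$ precisely when all ports have the same marginal on $S$. We also need the following fact.

**(C)** *If a basis cycle $A$ lies in a piece and $S\not\subseteq K_A$, then every edge $e$ of $M$ with $S_e\subseteq K_A$ lies in that piece and outside $G_S$.*

Indeed, $S\not\subseteq S_e$, and so $S_e\not\subseteq S$ by the choice of $S$. The connected graph $G_{S_e}$, which contains $A$, therefore has no deleted edge.

*Case 1: every piece has one port.* Suppose that a cycle $A$ disturbs the port of its piece. Then $S\not\subseteq K_A$, since otherwise $A$ would lie in the port. By (C), $T_M(A)$ contains $G_S$ and all the other pieces.

At most one piece has a disturbed port. If two did, then by (C) the territories of the two cycles in their pieces, together with $G_S$, would show that the cycles are tangled.

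Let $M_1$ be the piece with a disturbed port, if there is one. It meets $\sigma$, since otherwise its disturbing cycle would disturb $\sigma$ in $M$. If there is no such piece, let $M_1$ be any piece meeting $\sigma$.

The graph $\sigma\cap M_1$ is connected. This is clear if $\sigma$ has no deleted edge. If it has one, then $F\subseteq S$, so $\sigma$ contains the whole port through which every path leaves or enters $M_1$. Thus $\sigma\cap M_1$ is an undisturbed site of $M_1$, and induction gives a family on $M_1$ that fixes $x_F$ there.

Let $\pi$ be the marginal of this family on $S$ at the port. The port of every other piece is free by induction. On each such piece, mix the families that fix $x_S$ with weights $\pi(x_S)$. The result agrees along all edges of $M$, and agreement carries the value $x_F$ throughout $\sigma$.

*Case 2: some piece $M_1$ has two ports $P,P'$.* Close any path from $P$ to $P'$ in $M_1$ by a simple path in $G_S$. We call the result a *tour*. A tour crosses some deleted edge exactly once, so by Lemma 4.1 some basis cycle $B\subseteq M$ contains a deleted edge.

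Since $K_B\subsetneq S$, no separator of $M$ is contained in $K_B$. Thus $T_M(B)=M$. Two such cycles would be tangled, so $B$ is unique. This has three consequences.

- Every tour has a nonzero coefficient on $B$.
- Contracting the pieces leaves a connected graph with at most one independent cycle. Its number of edges is the number of ports minus one. So $M_1$ has exactly two ports, and every other piece has one.
- Since $B$ does not disturb $\sigma$, we have $B\subseteq\sigma$. Hence $F\subseteq K_B\subseteq S$.

We now show the following.

**(D)** *Let $A$ be a basis cycle in a piece, with $S\not\subseteq K_A$, whose territory in that piece meets a port. Then the piece is $M_1$, and the territory meets only one of $P,P'$.*

The union of this territory, $G_S$ and $B$ is connected. As $A$ and $B$ are not tangled, $B$ has an edge $e$ with $S_e\subseteq K_A$. Choose it with $S_e$ minimal. By (A), and because $K_B$ contains no separator of $M$, the edge $e$ lies on no other basis cycle of $M$. Every tour therefore contains $e$. Since $e\notin G_S$, it lies on every path from $P$ to $P'$ in $M_1$. By (C), $A$ lies in $M_1$. Its territory avoids $e$, which proves (D).

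By (D), the ports of the other pieces are undisturbed. We claim that one of $P,P'$ is undisturbed too. Otherwise, choose cycles $A$ and $A'$, outermost in $M_1$, that disturb $P$ and $P'$ respectively. Let $T\supseteq P$ and $T'\supseteq P'$ be their territories in $M_1$. A cycle disturbing both ports would lie in neither and would contradict (D), so $A\ne A'$.

First, at least one of $A\subseteq T'$ and $A'\subseteq T$ holds. If $S\subseteq K_A$, then $A$ lies in a port, which must be $P'$, so $A\subseteq T'$. The case $S\subseteq K_{A'}$ is symmetric. In the remaining case, the connected graph $T\cup G_S\cup T'$ must have a separator contained in one of the two apexes, and it does not occur in $G_S$. So either $T$ has a separator contained in $K_{A'}$, or $T'$ has one contained in $K_A$, and (B) applies.

Second, each inclusion implies the other. Suppose that $A'\subseteq T$. If $S\subseteq K_A$, we have just seen that $A\subseteq T'$. Otherwise $T$ misses $P'$ by (D). A path in $T'$ from $A'$ to $P'$ then leaves $T$ through an edge with separator contained in $K_A$, and (B) gives $A\subseteq T'$. The converse is symmetric.

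Both inclusions therefore hold, contradicting Lemma 4.2. This proves the claim.

Say that $P$ is undisturbed, and hence free. For each $s\in R_S$ extending $x_F$, take a family $\mu^s$ on $M_1$ that fixes $x_S=s$ at $P$. Let $Q(s,\cdot)$ be its marginal on $S$ at $P'$.

The deleted edges form a tree on the ports, so $B$ must contain a path in $M_1$ from $P$ to $P'$. All separators on this path contain $F$. Hence $Q$ is a stochastic matrix on the tuples of $R_S$ extending $x_F$.

Let $\pi$ be a stationary distribution of $Q$. The family $\sum_s\pi(s)\mu^s$ has marginal $\pi$ at both ports. Extend it to the other pieces as in Case 1. □

*Proof of Theorem 3.3, part 1.* Take $M=G$ and $F=\emptyset$. The site is all of $G$, so it contains every cycle and is undisturbed. Proposition 4.3 gives distributions on $R$ that agree along every edge of $G$. Since each $G_{C\cap C'}$ is connected, they form a consistent family. Now apply Lemma 2.2. □

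### 4.2 A Cycle Block Update

With a single cycle, the block can be optimized directly. The description of its relaxation by closed walks is familiar from tail-biting trellises (Forney *et al.*, 2001). We combine it with the algorithm of Bernstein *et al.* (2022). On a digraph with $m$ arcs and integer weights bounded by $W$, that algorithm finds shortest paths or a negative cycle in expected time $O(m\,\mathrm{polylog}(mW))$.

**Proposition 4.4.** *Suppose the clusters have bounded size, and we are given a junction graph in which every component has at most one cycle once edges with empty separators are removed. For integer potentials bounded by $W$, one can, in expected time $O(m\,\mathrm{polylog}(mW))$, either detect infeasibility or discard the tuples that fail arc consistency and minimize $J$ exactly on the rest.*

*Proof.* Enforcing arc consistency takes nearly linear time and removes only tuples that have zero mass in every consistent family. If a list becomes empty, report infeasibility. Otherwise treat each component separately. Send max-product messages from the leaves towards the cycle, or towards a root if there is no cycle, summing messages with the same separator first. Every sending cluster then has maximum zero. This completes the update for a tree.

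Let the cycle have clusters $C_1,\dots,C_r$ and separators $S_i=C_i\cap C_{i+1}$. Regard each tuple of $C_i$ as an arc from $(i-1,x_{S_{i-1}})$ to $(i,x_{S_i})$, weighted by its updated potential. Let $\lambda$ be the maximum mean weight of a directed cycle. It has denominator at most $m$, so binary search finds it with $O(\log(mW))$ negative-cycle tests.

Shortest paths for the lengths $\lambda-\text{weight}$ give messages under which each of the $r$ terms is at most $\lambda$. Thus $J\le r\lambda$. Conversely, take the uniform distributions on the tuples of an optimal directed cycle, and extend them to the pendant trees by maximizers. This consistent family has value $r\lambda$. □

## 5 Wild Structures

We first show that wildness passes from smaller structures to larger ones. We then give two constructions of wild structures, and show that a tangled pair always leads to one of them.

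### 5.1 Transformations

For a face $K$, the *deletion* $\Delta-K$ consists of the faces disjoint from $K$. The *link* $\mathrm{lk}(K)$ consists of the faces $F$ disjoint from $K$ for which $F\cup K$ is a face.

Consistent families always have signed global extensions (see Abramsky & Brandenburger, 2011). We need a sparse form of this fact. Give each variable a default label $o$. For a support $R$, let $\Omega(R)$ be the set of full assignments that agree with a listed tuple on some face and equal $o$ elsewhere. It has $O(m)$ elements.

**Lemma 5.1.** *Let $\nu$ be a family of signed measures on $R$ that agree on intersections. Then $\nu$ is the family of marginals of $\nu^+-\nu^-$, where $\nu^\pm$ are nonnegative measures on $\Omega(R)$ of mass $O(\|\nu\|_1)$.*

*Proof.* Let $\bar\nu_F$ be the marginal $\nu_F$ extended by default labels, and consider the signed measure
$$\sum_{E\text{ a face}}\ \sum_{F\subseteq E}(-1)^{|E\setminus F|}\,\bar\nu_F .$$
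Marginalize it to a cluster $C$. If $E$ contains a variable $u\notin C$, the inner sum cancels in pairs $F$, $F\cup\{u\}$. The terms with $E\subseteq C$ sum to $\nu_C$ by Möbius inversion. Take $\nu^\pm$ to be the positive and negative parts. □

**Proposition 5.2.** *If $\Delta-v$ or $\mathrm{lk}(v)$ is wild, then so is $\Delta$.*

*Proof.* For a deletion, give $v$ a single label. For each cluster $C$, use the projection of the list of a cluster of $\Delta-v$ containing $C\setminus\{v\}$. This preserves consistent families and arc consistency.

For a link, let $R$ be the support on $\mathrm{lk}(v)$ that encodes $H$. Let $\Omega=\Omega(R)$, viewed as assignments to $V\setminus\{v\}$. Give $v$ the labels $0$ and $1$. In clusters containing $v$, allow the tuples of $R$ when $x_v=1$, and the projections of $\Omega$ when $x_v=0$. In all other clusters, allow the projections of $\Omega$.

The slice $x_v=1$ of any consistent family is a consistent family on $R$, and we read $y$ from it. Conversely, given $\nu$ on $R$, use $\nu$ for the slice $x_v=1$ and $\nu^-$ for the slice $x_v=0$. Their sum has the marginals of $\nu^+$, which we use in the clusters without $v$. This proves universality.

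Now let $R$ be a trap on the link, with labels in $\mathbb Z_k$. Let $x_v$ range over vectors $g\in\mathbb Z_k^{V\setminus\{v\}}$. In clusters containing $v$, allow the translates by $g$ of the tuples of $R$. In other clusters, allow everything. The translates cover all tuples, so this support is arc consistent. A nonzero consistent family would have a nonzero slice, whose translate would be a consistent family on $R$. So we again have a trap. □

### 5.2 Twists and Windows

A *twist* on $U\subseteq V$ is a collection of functions $h_C:C\cap U\to\mathbb Z$ such that $h_C-h_{C'}$ is constant on $C\cap C'\cap U$ for all clusters $C,C'$. Up to a constant for each cluster, this is the same as an integer 1-cocycle
$$\gamma(u,u')=h_C(u')-h_C(u)$$
on the faces contained in $U$.

Consider a closed walk in $G$ all of whose separators meet $U$. Choose a variable $u_i\in U$ in its $i$th separator. The *period* of the walk is $\sum_i\gamma(u_i,u_{i+1})$. It does not depend on the choices, and it depends only on the cohomology class of $\gamma$.

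Both constructions represent a linear system by flows, an idea that goes back to Itai (1978). Given $Hy=0$, split each unknown into a positive and a negative copy. Use the positive copy where the coefficient is $+1$ and the negative copy where it is $-1$, and add an equation making the two equal. With $I^+$ and $I^-$ the two sets of copies, equation $j$ reads

$$\sum_{i\in I_j^+}y_i=\sum_{i\in I_j^-}y_i,\qquad I_j^\pm\subseteq I^\pm. \tag{3}$$

Build a digraph $\Gamma$ as follows. Equation $j$ has two nodes, joined by an *equation arc* $e_j$ and a parallel *bypass arc*. Each copy $i$ has private arcs that join the equation arcs in which it occurs into a simple directed cycle $Z_i$. Let $Z_i'$ be the same cycle through the bypass arcs.

To *thicken* a digraph, replace every node and every arc by a directed path of $\rho$ *positions*, called its *segment*, and join the segments according to incidence. Here $\rho$ is a large even constant. Normalize the twists to take values in $\{0,\dots,d\}$, with $\rho>8d$.

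A *window* is a directed walk $w(0),\dots,w(d)$ in the thickened digraph. In a cluster $C$, a window determines the labels $x_u=w(h_C(u))$ for $u\in C\cap U$.

### 5.3 Two Independent Twists

**Proposition 5.3.** *Let $h$ and $h'$ be twists on $U$ and $U'$. Suppose that a connected subgraph of $G$, all of whose separators meet both $U$ and $U'$, has two closed walks with linearly independent pairs of periods. Then $\Delta$ is wild.*

*Proof.* Fix a cluster $C_0$ of the subgraph. The period pairs of closed walks from $C_0$ form a subgroup of $\mathbb Z^2$ of rank two. So there are closed walks with periods $(p,0)$ and $(0,q)$, where $p,q>0$. Let each have at most $r$ edges, put $\ell=d(r+1)$, and take $\rho>8\ell$.

*Double circulations.* Let $\Gamma'$ have two nodes, $0$ and $1$. It has an arc $0\to1$ for each $i\in I^+$, and an extra arc $*^-$ in that direction. It has an arc $1\to0$ for each $i\in I^-$, and an extra arc $*^+$ in that direction. Declare the following pairs of arcs of $\Gamma$ and $\Gamma'$ *compatible*:
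$$(a,i)\ \text{ for }a\in Z_i,\qquad (a,*^\pm)\ \text{ for }a\in Z_i',\ i\in I^\pm .$$
A *double circulation* is a function $\tau\ge0$ on compatible pairs that is a circulation in each argument when the other is fixed.

In a double circulation, $\tau(\cdot,i)=y_iZ_i$ for some $y_i\ge0$, and conservation of $\tau(e_j,\cdot)$ is Eq. (3). Conversely, every solution gives a double circulation, with $\tau(\cdot,*^\pm)=\sum_{i\in I^\pm}y_iZ_i'$.

*The support.* Thicken both digraphs. A variable carries a position of $\Gamma$ if it is in $U$, and a position of $\Gamma'$ if it is in $U'$. It may carry both or neither.

For a directed walk $w$ of at most $d$ steps and an arc $a$, set $\chi(w,a)=1$ if $w$ meets the segment of $a$ or lies within the segment of the tail of $a$. Otherwise set $\chi(w,a)=0$. In each cluster, allow the tuples determined by window pairs $(w,w')$ with $\chi(w,a)\chi(w',a')=1$ for some compatible pair $(a,a')$. There are $O(n)$ such tuples.

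*From solutions to families.* Given a double circulation, assign to $(w,w')$ the weight
$$\sum_{a,a'}\tau(a,a')\,\chi(w,a)\,\chi(w',a'). \tag{4}$$
For a walk $w$ of fewer than $d$ steps, this weight is the sum of the weights of its one-step extensions at either end. Indeed, the extension is unique unless $w$ lies within a node segment and reaches that end of it. At the forward end the identity is the definition of $\chi$, and at the backward end it is flow conservation. The same holds for $w'$.

The joint weight of the positions at given indices is therefore unchanged by shifting all indices of $w$, or all indices of $w'$. By the definition of a twist, the measures that Eq. (4) induces on the clusters are consistent. Their mass is $O(n)\|y\|_1$.

*From families to solutions.* Let $\mu$ be a consistent family on the support, scaled to mass 1. Fix $u\in C_0\cap U$ and $u'\in C_0\cap U'$. Let $\xi$ be the position of $u$ in $\Gamma$, and $\xi'$ the position of $u'$ in $\Gamma'$.

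Let $L_a$ be the $p$ positions just before the middle of the segment of an arc $a$. Define $L'_{a'}$ in the same way with $q$ positions. Put
$$\tau(a,a')=\mu_{C_0}(\xi\in L_a,\ \xi'\in L'_{a'})/(pq).$$
This vanishes on incompatible pairs, and for the family in Eq. (4) it returns the original $\tau$. We show that it is always a double circulation.

Follow the closed walk with periods $(p,0)$, drawing each cluster's tuple conditionally on the preceding separator. On returning to $C_0$, we obtain positions $(\zeta,\zeta')$ with the same law as $(\xi,\xi')$. The position $\zeta$ is reached from $\xi$ by at most $\ell$ forward or backward steps, with net advance $p$. Likewise, $\zeta'$ is reached from $\xi'$ with net advance $0$.

A walk of this length that comes within $\ell$ of the middle of an arc stays in that arc's segment. Hence $\xi'\in L'_{a'}$ if and only if $\zeta'\in L'_{a'}$.

Cut thickened $\Gamma$ at the middles of its arcs, obtaining one cell for each node. By the same observation, $\xi$ and $\zeta$ lie in different cells exactly when $\xi\in L_a$ for some $a$, and the move is then from the tail of $a$ to its head. Equality of the two laws says that $\tau(\cdot,a')$ is conserved at every node. The other closed walk gives conservation of $\tau(a,\cdot)$. Reading $y_i$ from one arc of $Z_i$ proves universality.

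*A trap.* Apply the construction to
$$y_1=y_3,\qquad y_2=y_3,\qquad y_1+y_2=y_3 .$$
Every equation has terms on both sides. So, when either argument is fixed, a node has a compatible incoming arc if and only if it has a compatible outgoing arc. The calculation after Eq. (4), with logical "or" in place of addition, shows that the support is arc consistent.

The only solution is $y=0$, which forces $\tau=0$. On the other hand, a nonzero consistent family has $\tau\ne0$. To see this, give every position a phase modulo $2\rho$ that increases by one with each forward step and is zero at the start of each node segment. The law of the phases of $(\xi,\xi')$ is invariant under adding $(p,0)$ or $(0,q)$. Repeated additions reach the phases of the sets $L_a\times L'_{a'}$, so one of these sets has positive mass. The support is therefore a trap. □

### 5.4 A Twist that Does Not Extend

The boundary of a tetrahedron has no twist with a nonzero period, so it needs a different construction. We use a twist on the link of a variable, and let the rest of the structure force its total effect to vanish.

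**Proposition 5.4.** *Suppose that, for some variable $v$, the restriction map $H^1(\Delta-v;\mathbb Q)\to H^1(\mathrm{lk}(v);\mathbb Q)$ is not onto. Then $\Delta$ is wild.*

*Proof.* By duality, there are a twist $h$ on $\mathrm{lk}(v)$, with cocycle $\gamma$, and an integer 1-cycle $z$ of $\mathrm{lk}(v)$ such that $\gamma(z)\ne0$ and $z$ is a rational boundary in $\Delta-v$.

*The support.* Variables other than $v$ take positions of thickened $\Gamma$, or the default label. Let $\beta_i$ be the family on the link that gives weight 1 to the tuple of each window of $Z_i$. It is consistent, because shifting permutes these windows.

Call a position *central* if it is within $d$ steps of the middle of an equation arc. Let $\Omega$ be the set of assignments to $V\setminus\{v\}$ obtained, as in Lemma 5.1, from those tuples of the families $\beta_i$ that have no central label.

The variable $v$ takes values in $I^+\cup I^-\cup\{0\}$. In clusters containing $v$, allow:

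- for $x_v=i\in I^+$, the tuples of $\beta_i$;
- for $x_v=i\in I^-$, all tuples whose labels lie in one window of $Z_i$;
- for $x_v=0$, the projections of $\Omega$.

In other clusters, allow the projections of $\Omega$ and all tuples whose labels lie in one window of some $Z_i$. The size is $O(n)$.

*From families to solutions.* Let $c$ be one step of thickened $Z_i$. For positions $s,t$ in a window of $Z_i$, let $\omega_c(s,t)$ be $+1$ or $-1$ if the short path from $s$ to $t$ crosses $c$ forwards or backwards, and $0$ otherwise. Given a consistent family, define
$$\phi_i=\sum_{uu'}z(u,u')\sum_{s,t}\mu(x_v=i,\,x_u=s,\,x_{u'}=t)\,\omega_c(s,t).$$
Changing $c$ changes $\omega_c(s,t)$ by $g(t)-g(s)$, where $g$ is the indicator of a stretch of $Z_i$. Since $z$ is a cycle, $\phi_i$ does not depend on $c$. Put $y_i=\pm\phi_i/\gamma(z)$ for $i\in I^\pm$.

For $i\in I^+$, we have $\sum_c\omega_c(x_u,x_{u'})=\gamma(u,u')$ on the allowed tuples. So $y_i$ is the mass of slice $i$ divided by the length of thickened $Z_i$, and $y_i\ge0$.

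Now let $c$ be the middle of $e_j$, and extend $\omega_c$ by zero to all other pairs of labels. Every allowed triple either lies in a window or has no central label. In both cases $\omega_c$ is additive on it. The integral of $\omega_c(x_u,x_{u'})$ is thus a cocycle on $\Delta-v$, and it vanishes on $z$. Splitting it according to $x_v$ gives Eq. (3). Each negative copy equals its positive copy, so all of $y$ is nonnegative.

*From solutions to families.* Given a solution $y$, put
$$\nu=\sum_{i\in I^+}y_i\beta_i-\sum_{i\in I^-}y_i\beta_i .$$
By Eq. (3), all tuples with a central label cancel. Lemma 5.1 gives measures $\nu^\pm$ on $\Omega$.

For $i\in I^-$, let $W_i$ be the counting measure on assignments to $V\setminus\{v\}$ whose labels lie in one window of $Z_i$. Its marginals dominate $\beta_i$. Use
$$y_i\beta_i\ \ (i\in I^+),\qquad y_i(W_i-\beta_i)\ \ (i\in I^-),\qquad \nu^-\ \ (x_v=0)$$
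as the slices. Their sum has the marginals of the nonnegative measure $\nu^++\sum_{i\in I^-}y_iW_i$, which we use in the clusters without $v$.

The mass is $O(n)\|y\|_1$. An assignment lying within one window contributes nothing to $\phi_i$, so this family maps to $y$.

*A trap.* Let $r=4d$ and $k>3r\|z\|_1$. Call a tuple over $\mathbb Z_k$ *short* if its entries lie among $r+1$ consecutive residues. In clusters without $v$, allow all short tuples.

Let $x_v$ range over the $\mathbb Z_k$-valued functions $g$ on the variables of the link for which $g+h_C$ is short on every cluster $C$ of the link. In $C\cup\{v\}$, allow the tuples $(g,\ g+h_C+t)$ with $t\in\mathbb Z_k$.

Two clusters containing $v$ have equal projections, by the definition of a twist. For the remaining pairs, it suffices to show that every short tuple $x$ on $C$ occurs. Let $b$ be the center of its interval. Take $g=x-h_C$ on $C$ and $g=b$ elsewhere. On another cluster $C'$ of the link, the shared entries of $g+h_{C'}$ are those of $x$, shifted by a common amount of size at most $d$. The other entries lie in $[b,b+d]$. All of them lie in the shifted interval, so $g$ is a permitted label. The support is arc consistent.

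On short tuples, the difference $x_{u'}-x_u$ has a unique representative in $[-r,r]$, and these representatives are additive on triples. Under a consistent family of mass 1, their expectations would form a cocycle on $\Delta-v$, and would vanish on $z$.

In each slice $x_v=g$, however, the differences are deterministic. Their sum over $z$ is congruent to $\gamma(z)$ modulo $k$, and by the choice of $k$ it equals $\gamma(z)$. The expectation is therefore $\gamma(z)\neq0$, a contradiction. □

### 5.5 Completing the Dichotomy

*Proof of Theorem 3.3, part 2.* Suppose that Proposition 5.4 applies to some structure obtained from $\Delta$ by deletions and links. Then $\Delta$ is wild by Proposition 5.2. So assume that it applies to none of them.

It follows that, for every face $K$, the restriction
$$H^1(\Delta-K;\mathbb Q)\to H^1(\mathrm{lk}(K);\mathbb Q) \tag{5}$$
is onto. Indeed, pick $v\in K$. Applied in $\mathrm{lk}(K\setminus\{v\})$, the assumption extends every class on $\mathrm{lk}(K)$ to $\mathrm{lk}(K\setminus\{v\})-v$. This is the link of $K\setminus\{v\}$ in $\Delta-v$, and we continue by induction on $|K|$.

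Let $A$ be a cycle of the greedy basis. Choose an antisymmetric integer function $s$ on the edges of $G$ whose sum is zero around all earlier basis cycles and nonzero around $A$.

Let $u$ be a variable of $\mathrm{lk}(K_A)$. Every cycle of $G_{K_A\cup\{u\}}$ has a strictly larger apex than $A$, so by the greedy rule it lies in the span of the earlier cycles. We can therefore choose integers $h_C(u)$ with
$$h_C(u)-h_{C'}(u)=s(C,C')$$
on the edges of this graph.

For any two clusters containing $K_A$, summing along a path in $G_{C\cap C'}$ shows that $h_C-h_{C'}$ is constant on $(C\cap C')\setminus K_A$. So $h$ is a twist on $\mathrm{lk}(K_A)$, and its periods are the sums of $s$. By Eq. (5), a positive multiple of its class extends to a twist on $V\setminus K_A$. Call this twist $h^A$.

Now let $A$ and $B$ be tangled, with $A$ chosen before $B$. Every separator of the subgraph in Definition 3.1 meets both $V\setminus K_A$ and $V\setminus K_B$. The period of $h^A$ on $A$ is nonzero, and so is that of $h^B$ on $B$. One of the two cross periods is zero:

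- If some variable lies in $K_A\setminus K_B$, choose it in every separator of $A$. This shows that $h^B$ has period zero on $A$.
- If some variable lies in $K_B\setminus K_A$, then likewise $h^A$ has period zero on $B$.
- If $K_A=K_B$, then $A$ lies in $G_{K_B}$ and precedes $B$, so $h^B$ has period zero on $A$ by construction.

The two pairs of periods are thus linearly independent, and Proposition 5.3 applies. □

## 6 The Cost of Larger Blocks

Universality limits how fast a block can be optimized, even approximately.

**Theorem 6.1.** *Fix a structure $\Delta$ that is not exact. Given a system $Dx=b$, $x\ge0$, with integer data of total bit length $N$, one can construct in linear time a model on $\Delta$ with $O(N)$ allowed tuples and bounded potentials such that $\mathrm{LP}(\theta)=0$ if the system is infeasible, and $\mathrm{LP}(\theta)=\Omega(1/N)$ if it is feasible.*

*Proof.* Replace $b$ by $bt$ for a new unknown $t\ge0$. An unknown $y$ can be doubled by the equations $y'=y$ and $y''=y+y'$. Expanding the coefficients in binary therefore gives a homogeneous $\{0,\pm1\}$ system of size $O(N)$. It has a nonnegative solution with $t>0$ exactly when the input is feasible.

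In that case, Cramer's rule and Hadamard's inequality give a solution with $t=1$ and $\ell_1$ norm $2^{O(N)}$. Append $O(N)$ further doublings of $t$, ending in an unknown $t^*$, so that this solution satisfies $\|y\|_1=O(t^*)$. Also add two new unknowns constrained only to be equal, so that the cone is never $\{0\}$.

By Theorem 3.3, $\Delta$ is universal. Encode the system, and take as potentials the coefficients of the linear function $t^*(\mu)$. If the input is infeasible, this function is zero on every consistent family. Otherwise, part 2 of Definition 3.2 gives a family that has value $\Omega(1/N)$ after normalization. □

**Corollary 6.2.** *Consider pairwise models on a connected graph $(V,E)$, with arbitrary label sets and tables given as lists of allowed tuples.*

1. *If $|E|\le|V|$, every fixed point is optimal, and the exact block update of Proposition 4.4 takes nearly linear expected time.*
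2. *If $|E|>|V|$, suboptimal fixed points exist, and a nearly linear-time algorithm for the block's optimal value would decide LP feasibility in nearly linear time.*

*Proof.* A minimal junction graph joins the edges at each vertex in a tree. It has $|E|-|V|+1$ independent cycles, and all its separators are single variables. Every apex is therefore empty, and any two cycles are tangled. Apply Theorem 3.3, Proposition 4.4 and Theorem 6.1. □

The smallest graph in the second case has four vertices and five edges.

The same polytopes arise in physics as no-signalling polytopes. There the variables are measurement settings, and a cluster chooses one setting for each party. Barrett *et al.* (2005) described the vertices for two parties with two settings each and any number of outcomes. Every larger scenario is universal.

**Corollary 6.3.** *Consider at least two parties, each with at least two settings, and an unrestricted number of outcomes. The structure is exact for two parties with two settings each, and wild in every other case.*

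*Proof.* The first structure is a cycle of length four. In every other case, deleting variables gives either the graph $K_{2,3}$ or the boundary of the octahedron. The graph is wild by the proof of Corollary 6.2. In the octahedron, the link of a vertex is a cycle and its deletion is a disk, so Proposition 5.4 applies. Conclude with Proposition 5.2. □

## 7 Conclusion

We have classified the cluster structures on which tree block coordinate descent has no suboptimal fixed points. They are the structures whose cycles are not tangled, and they reach well beyond hypertrees and single cycles. Every other structure expresses general linear programming in linear size.

The classification concerns arbitrary label sets and consistency on full intersections. With few labels a wild structure can be harmless, as binary pairwise models show. Relaxations that enforce only some of the consistency constraints are not covered.

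Exactness also gives no bound on the rate of convergence. The example in Section 3 shows that a fast update for all exact structures would solve Markov decision processes with uniform transitions. It remains open which exact structures with several cycles admit nearly linear-time updates.
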